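# One Potential for Distance-Free Muon: A Short Proof of Last-Iterate Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-Free Muon (Anonymous, 2026) learns its radius online. On smooth star-convex objectives, its last iterate has expected suboptimality $\widetilde O(T^{-1/3})$, although the method knows neither the distance to a minimizer nor the noise level. The existing proof combines a regret bound with several weighted estimates over the whole trajectory. We replace it by one potential that contracts in every round, up to a constant error. The radius is handled by expanding a square and the momentum by a scalar recursion. The algorithm and assumptions are unchanged, the proof is self-contained, and the resulting inequality implies the original finite-time bound throughout its parameter range.

## 1 Introduction

Muon obtains its direction by applying a linear minimization oracle (LMO) to a momentum vector (Jordan et al., 2024; Kovalev, 2025). For star-convex objectives, Kovalev (2025) scales this direction by a radius that must bound the distance to a minimizer. Anonymous (2026) learns the radius by weighted follow-the-regularized-leader (FTRL) instead. The main result of that paper, Theorem 3.1, says that the last-iterate exponent survives this change.

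The difficulty is a feedback loop. The radius sets the step, the step makes the momentum lag behind the gradient, and the lag distorts the data from which the radius is learned. The original proof bounds each effect in a weighted sum over all rounds and then absorbs the sums into one another. We know of no other proof. This raises a question:

> *Can the feedback loop be closed within a single round?*

**The radius is a clipped running average.** Let $B$ bound the distance from the reference point $c$ to a minimizer, and let $h_k$ be the rate of descent along the current direction. Using the radius $R_k$ in place of $B$ adds $-\beta(R_k-B)h_k$ to the descent inequality, where $\beta$ is the step parameter. But $R_k$ is the positive part of a running average of noisy values of $h_k/\lambda$, for a constant $\lambda$. Ignoring the clipping, the change of $\lambda(R_k-B)^2$ therefore contains the same term with the opposite sign. The two cancel.

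**Paying for the lag when it is created.** We put $\|x_k-c\|^2$ into the potential with weight $\lambda/4$. This exceeds the weight in the original proof by a factor of order $1/\alpha$, where $\alpha$ is the momentum parameter. The potential then decreases enough in each round to pay for all the future momentum lag caused by that round's step. No estimate of the length of the trajectory is needed.

**Contributions.**

1. **A one-round proof.** We derive the theorem by adding four one-step inequalities and maximizing one scalar quadratic. Table 1 shows what this replaces.
2. **No loss of strength.** The bound is explicit for every $T\ge1$. Its general form also implies Theorem B.7 of Anonymous (2026), with no larger constants and on a larger parameter range.

Table 1: The two proofs. Lemma numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
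| Learned radius | Be-the-leader and stability of constrained minimizers (Lemma B.4) | One expanded square |
| Momentum lag | Unrolling, a weighted path-length bound, exchange of double sums, weighted Cauchy–Schwarz (Lemma B.5) | One scalar recursion, never unrolled |
| Nesterov term | A second use of the path-length and Cauchy–Schwarz estimates (Lemma B.6) | One identity |
| Closing the loop | Absorbing three weighted sums of squared radii | One scalar quadratic |

## 2 Problem Setup and Oracle Timing

Let $\mathcal E$ be a finite-dimensional real inner-product space with Euclidean norm $\|\cdot\|_2$. Let $\|\cdot\|$ be any norm on $\mathcal E$, with dual $\|\cdot\|_*$. The LMO is a Borel map $s(\cdot)$ with $\|s(m)\|\le1$ and $\langle m,s(m)\rangle=-\|m\|_*$. The objective $f:\mathcal E\to\mathbb R$ is differentiable, and the assumptions are those of Anonymous (2026).

**Assumption 2.1** (Smoothness). For some $L>0$ and all $x,y$, we have $\|\nabla f(y)-\nabla f(x)\|_*\le L\|y-x\|$. In particular, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

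**Assumption 2.2** (Stochastic oracle). Conditionally on the past, which determines the query point $x$, the error $g(x;\xi)-\nabla f(x)$ has mean zero and Euclidean second moment at most $\sigma^2$. We fix $\rho_{\rm norm}$ with $\|\cdot\|_*\le\rho_{\rm norm}\|\cdot\|_2$ and put $s_\sigma=\rho_{\rm norm}\sigma$.

**Assumption 2.3** (Star-convexity). Some global minimizer $x^\star$ satisfies $f(x)-f(x^\star)\le\langle\nabla f(x),x-x^\star\rangle$ for all $x$.

The initial point $x_0$ and the reference point $c$ are deterministic. Only the analysis uses
$$B=\max\{\|x_0-c\|,\ \|x^\star-c\|\}.$$

**What is known before each query.** Let $\mathcal F_{k-1}$ be the history before the stochastic gradient $G_k$ is drawn. In the algorithm below, the iterate $x_k$, direction $s_k$ and radius $R_k$ are $\mathcal F_{k-1}$-measurable.

## 3 Distance-Free Muon as a Contraction

### 3.1 The algorithm and its learned radius

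The method has parameters $\alpha,\beta,q_R>0$ and a horizon $T\ge1$. Write
$$r=1-\frac\beta2,\qquad w_k=r^{T-k}\quad(0\le k\le T),\qquad H=\frac{w_1}{1-r},\qquad \lambda=\frac{2q_R}{\beta}.$$

**Algorithm 1** (Distance-Free Muon; Anonymous, 2026). Draw $G_0=g(x_0;\xi_0)$. Start from $x_1=x_0$, $m_1=G_0$ and $A_0=W_0=0$. For $k=1,\dots,T$:

1. Form $n_k=(1-\alpha)m_k+\alpha G_{k-1}$ and $s_k=s(n_k)$.
2. Put $z_k=-\dfrac{A_{k-1}}{\lambda(H+W_{k-1})}$ and $R_k=[z_k]_+$.
3. Move to $x_{k+1}=(1-\beta)x_k+\beta(c+R_ks_k)$.
4. Draw $G_k=g(x_k;\xi_k)$.
5. Update $m_{k+1}=(1-\alpha)m_k+\alpha G_k$, $\ A_k=A_{k-1}+w_k\langle G_k,s_k\rangle$ and $W_k=W_{k-1}+w_k$.

The output is $x_{T+1}$.

Step 2 is the closed form of the FTRL rule, equation (6) of Anonymous (2026). The schedule prescribed there is
$$\beta=\min\Big\{\frac1{512},\ \frac{2\log(T+1)}{3T}\Big\},\qquad \alpha=8\beta^{2/3},\qquad q_R=\frac{9L\beta^2}{4\alpha}.\tag{1}$$

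### 3.2 Last-iterate guarantee

**Theorem 3.1** (Anonymous, 2026, Theorem 3.1, in explicit form). *Let Assumptions 2.1–2.3 hold. For every $T\ge1$, Algorithm 1 with the schedule (1) satisfies*
$$\mathbb E[f(x_{T+1})-f(x^\star)]\le\big(19LB^2+16Bs_\sigma\big)\Big(\frac{\log(T+1)}{T}\Big)^{1/3}+\frac{s_\sigma^2}{L}\Big(\frac{\log(T+1)}{T}\Big)^{2/3}.$$

The schedule depends on $L$ and $T$ alone. The domain, the gradients, the noise and the trajectory may all be unbounded.

**From one round to the last iterate.** The potential has four terms: the objective gap, a clipped version of $\lambda(R_k-B)^2$, the squared distance to $c$, and a bound on the momentum lag. When their one-step inequalities are added, the radius error and the current lag cancel. What remains is at most a concave quadratic in one scalar, plus noise terms, so it is bounded by a constant. Appendix A contains the whole proof.

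## 4 Related Work

**Star-convex LMO methods.** Mokhtari et al. (2018) proved the $T^{-1/3}$ rate for stochastic Frank–Wolfe with momentum on compact convex problems. Kovalev (2025) obtained this exponent for star-convex Muon with a known radius. Demidovich et al. (2026) remove the radius input for exact gradients by a one-dimensional search. The stochastic algorithm and theorem treated here are due to Anonymous (2026). We keep, and prove again, four elementary steps of that analysis: the descent inequality, the recursion for $\|x_k-c\|^2$, the bound on a squared slope by the objective gap, and the cancellation of noise against predictable quantities.

**Potentials for dual averaging.** Analyzing FTRL through a conjugate potential is classical (Nesterov, 2009). Up to scaling and a deterministic shift, our radius term is the Fenchel coupling of Mertikopoulos & Sandholm (2016) for the regularizer $R^2/2$ on $[0,\infty)$. Chen et al. (2025) use a Lyapunov function with a Fenchel–Young term for Muon with fixed weight decay.

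**Momentum error.** The split of the momentum error into drift and martingale noise follows Cutkosky & Mehta (2020) and Kovalev (2025). Placing an estimator error in a potential is also standard; see Nandhan et al. (2026) for a recent Frank–Wolfe example on compact sets. Appendix R of Anonymous (2026) places a scalar bound on the lag in a potential, for a different algorithm. Our contribution is the combination and weighting of these terms that closes the Distance-Free Muon analysis in one round.

## 5 Conclusion and Limitations

The last-iterate guarantee for Distance-Free Muon follows from a single contraction, with no regret lemma or trajectory estimate. We do not improve the exponent. The method still needs $L$, the horizon and an exact LMO, and the guarantee is in expectation. We do not address the other algorithms of Anonymous (2026).

## A Star-Convex DF-Muon: Full Proof

Throughout, Assumptions 2.1–2.3 hold and the parameters satisfy
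$$0<\beta\le\alpha\le1,\qquad \beta\Big(1+\frac L\lambda\Big)\le\frac1{12}.\tag{2}$$
Write
$$\Delta_k=f(x_k)-f(x^\star),\qquad g_k=\nabla f(x_k),\qquad \zeta_k=G_k-g_k,$$
$$h_k=-\langle g_k,s_k\rangle,\qquad \hat h_k=-\langle G_k,s_k\rangle,\qquad Y_k=\|x_k-c\|,\qquad u_k=R_k+Y_k.$$
Step 2 of the algorithm also defines $z_{T+1}$ and $R_{T+1}$. Step 3 and convexity of the squared norm give
$$\|x_{k+1}-x_k\|\le\beta u_k,\qquad Y_{k+1}^2\le(1-\beta)Y_k^2+\beta R_k^2.\tag{3}$$

Each update grows at most linearly in the previous state and the new noise, so all variables of the algorithm are square-integrable. Also $0\le\Delta_k\le\frac L2\|x_k-x^\star\|^2$. Hence every expectation below is finite, and $\Delta_1\le2LB^2$.

### A.1 The radius as a running average

Put $\theta_k=\beta(H+W_{k-1})/(2w_{k-1})$, so that $\theta_kz_k=-\beta A_{k-1}/(2\lambda w_{k-1})$. Since $w_{k-1}=rw_k$, the updates of $W_k$ and $A_k$ become
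$$\theta_{k+1}=r\theta_k+\frac\beta2,\qquad \theta_{k+1}z_{k+1}=r\theta_kz_k+\frac{\beta}{2\lambda}\hat h_k.\tag{4}$$
As $\theta_1=1/r$ and $r+\beta/2=1$, we have $1\le\theta_k\le1/r$ for all $k$.

**Lemma A.1** (Radius). *The quantity $P_k=\lambda\theta_k(R_k^2-2Bz_k)$ satisfies $P_k\ge-\lambda B^2/r$ and*
$$P_{k+1}-rP_k\le\beta\Big[(R_k-B)\hat h_k-\frac\lambda2R_k^2+\frac{\beta}{4\lambda}(\hat h_k-\lambda R_k)^2\Big].\tag{5}$$

*Proof.* Since $z_k\le R_k$, we have $R_k^2-2Bz_k\ge R_k^2-2BR_k\ge-B^2$, which gives the lower bound. Using $z_k\le R_k$ in (4) gives
$$z_{k+1}\le R_k+\frac{\beta(\hat h_k-\lambda R_k)}{2\lambda\theta_{k+1}}.$$
If $z\le a$, then $[z]_+^2\le a^2$. Expanding this square and using $\theta_{k+1}=r\theta_k+\beta/2\ge1$, we get
$$\lambda\theta_{k+1}R_{k+1}^2\le\lambda\Big(r\theta_k+\frac\beta2\Big)R_k^2+\beta R_k(\hat h_k-\lambda R_k)+\frac{\beta^2}{4\lambda}(\hat h_k-\lambda R_k)^2.$$
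Subtract $2\lambda B$ times the second identity in (4). **Q.E.D.**

### A.2 Momentum tracking

Define the deterministic quantities
$$\delta_1=s_\sigma,\qquad \delta_{k+1}=(1-\alpha)\delta_k+L\beta\,\mathbb Eu_k,\qquad \varepsilon=s_\sigma\Big(\sqrt{\frac{\alpha}{2-\alpha}}+\alpha\Big).\tag{6}$$

**Lemma A.2** (Momentum). *The error $e_k=\|n_k-g_k\|_*$ satisfies $\mathbb Ee_k\le\delta_k+\varepsilon$.*

*Proof.* Split $m_k-g_k=d_k+N_k$, where $d_1=\zeta_0$, $N_1=0$ and
$$d_{k+1}=(1-\alpha)d_k+g_k-g_{k+1},\qquad N_{k+1}=(1-\alpha)N_k+\alpha\zeta_k.$$
By smoothness and (3), $\|g_k-g_{k+1}\|_*\le L\beta u_k$ for $k\ge1$, while $g_0=g_1$. Hence $\mathbb E\|g_{k-1}-g_k\|_*\le\delta_k$ and, by induction, $\mathbb E\|d_k\|_*\le\delta_k$.

Conditional unbiasedness gives $\mathbb E\|N_{k+1}\|_2^2\le(1-\alpha)^2\mathbb E\|N_k\|_2^2+\alpha^2\sigma^2$. By induction, $\mathbb E\|N_k\|_2^2\le\sigma^2\alpha/(2-\alpha)$. Finally,
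$$n_k-g_k=\big[(1-\alpha)d_k+\alpha(g_{k-1}-g_k)\big]+\big[(1-\alpha)N_k+\alpha\zeta_{k-1}\big].$$
By the triangle and Jensen inequalities, the two brackets have expected dual norms at most $\delta_k$ and $\varepsilon$, respectively. **Q.E.D.**

### A.3 Finite-time bound and the prescribed schedule

**Theorem A.3** (Finite-time bound). *Assume (2) and put $\nu=2\beta B/(\alpha-\beta/2)$. Then*
$$\mathbb E\Delta_{T+1}\le r^T(\Delta_1+\nu s_\sigma)+\frac32\lambda B^2+\frac{12L^2\nu^2}{\lambda}+4B\varepsilon+\frac{\beta s_\sigma^2}{2\lambda}.\tag{7}$$

*Proof.* We use the potential
$$V_k=\mathbb E\Big[\Delta_k+P_k+\frac\lambda4Y_k^2\Big]+\nu\delta_k .$$

The LMO identity gives $\|g_k\|_*\le\|n_k\|_*+e_k=-\langle n_k,s_k\rangle+e_k\le h_k+2e_k$. By star-convexity,
$$\langle g_k,c-x_k\rangle\le-\Delta_k+\langle g_k,c-x^\star\rangle\le-\Delta_k+B(h_k+2e_k).$$
Smoothness along $x_{k+1}-x_k=\beta(c-x_k+R_ks_k)$ now gives the first line below. The second comes from (3), and the third from (6) and the choice of $\nu$:
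$$\begin{aligned}
\Delta_{k+1}-r\Delta_k&\le\beta\Big[-\frac12\Delta_k-(R_k-B)h_k+2Be_k+\frac{L\beta}2u_k^2\Big],\\
\frac\lambda4\big(Y_{k+1}^2-rY_k^2\big)&\le\beta\Big[\frac\lambda4R_k^2-\frac\lambda8Y_k^2\Big],\\
\nu(\delta_{k+1}-r\delta_k)&=\beta\big[-2B\delta_k+L\nu\,\mathbb Eu_k\big].
\end{aligned}\tag{8}$$

Next we bound the last term of (5). Smoothness gives $f(x^\star)\le f(x_k+h_ks_k/L)\le f(x_k)-h_k^2/(2L)$, so $h_k^2\le2L\Delta_k$. Given $\mathcal F_{k-1}$, the variable $\hat h_k$ has mean $h_k$ and variance at most $s_\sigma^2$. Therefore
$$\mathbb E\big[(\hat h_k-\lambda R_k)^2\mid\mathcal F_{k-1}\big]\le(h_k-\lambda R_k)^2+s_\sigma^2\le4L\Delta_k+2\lambda^2u_k^2+s_\sigma^2 .$$

Add (5) to the three lines of (8) and take expectations. The terms containing $R_k-B$ cancel, because $R_k$ is $\mathcal F_{k-1}$-measurable. Lemma A.2 gives $2B(\mathbb Ee_k-\delta_k)\le2B\varepsilon$. This leaves
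$$\frac{V_{k+1}-rV_k}{\beta}\le\mathbb E\Big[\Big(\frac{L\beta}\lambda-\frac12\Big)\Delta_k-\frac\lambda4R_k^2-\frac\lambda8Y_k^2+\frac{\beta(L+\lambda)}2u_k^2+L\nu u_k\Big]+2B\varepsilon+\frac{\beta s_\sigma^2}{4\lambda}.$$
By (2), the coefficient of $\Delta_k$ is negative and $\beta(L+\lambda)/2\le\lambda/24$. Also $\frac14R_k^2+\frac18Y_k^2=\frac1{12}u_k^2+\frac1{24}(2R_k-Y_k)^2$. So the expression inside the expectation is at most
$$L\nu u_k-\frac\lambda{24}u_k^2\le\frac{6L^2\nu^2}{\lambda}.$$
Since $\beta=2(1-r)$, we have proved the contraction
$$\boxed{V_{k+1}\le rV_k+(1-r)\,C,\qquad C=\frac{12L^2\nu^2}{\lambda}+4B\varepsilon+\frac{\beta s_\sigma^2}{2\lambda}.}$$

Thus $V_{T+1}\le r^TV_1+C$. Since $P_1=0$ and $Y_1\le B$, we have $V_1\le\Delta_1+\frac14\lambda B^2+\nu s_\sigma$. Lemma A.1 and $1/r\le\frac54$ give $\mathbb E\Delta_{T+1}\le V_{T+1}+\frac54\lambda B^2$. Together these yield (7). **Q.E.D.**

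*Proof of Theorem 3.1.* Put $t=\beta^{1/3}\le\frac18$. The schedule (1) gives
$$\beta\le\alpha=8t^2\le t,\qquad \lambda=\frac9{16}Lt,\qquad \nu\le\frac27Bt,\qquad \varepsilon\le(2\sqrt2+1)s_\sigma t .$$
Condition (2) holds, because $\beta(1+L/\lambda)=t^3+\frac{16}9t^2\le\frac1{512}+\frac1{36}$. Substitute into (7). Using $\frac{27}{32}+\frac{768}{441}<3$ and $\frac27+8\sqrt2+4<16$, we obtain
$$\mathbb E\Delta_{T+1}\le2LB^2r^T+\big(3LB^2+16Bs_\sigma\big)t+\frac{s_\sigma^2}Lt^2 .$$
Let $\tau=(\log(T+1)/T)^{1/3}$, so that $t\le\tau$. If $\beta=1/512$, then $r^T\le1=8t\le8\tau$. Otherwise $r^T\le e^{-\beta T/2}=(T+1)^{-1/3}\le8\tau$. In both cases the stated bound follows. **Q.E.D.**

### A.4 Connection to the original finite-time bound

This comparison is not used above. Theorem B.7 of Anonymous (2026) takes $q_R=9\kappa L\beta^2/\alpha$, that is, $\lambda=18\kappa L\beta/\alpha$. Its hypotheses imply $\alpha\le1$, $\beta\le\min\{\alpha/4,1/64\}$ and $\kappa>8\alpha/5$. Then $\beta(1+L/\lambda)<\frac1{64}+\frac5{144}<\frac1{12}$, so (2) holds. Since $\nu\le16\beta B/(7\alpha)$, inequality (7) gives
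$$\mathbb E\Delta_{T+1}\le r^T(\Delta_1+\nu s_\sigma)+4B\varepsilon+\Big(27\kappa+\frac{512}{147\kappa}\Big)\frac{L\beta B^2}{\alpha}+\frac{\alpha s_\sigma^2}{36\kappa L}.$$
The original bound, inequality (38) of that paper, contains the first two terms unchanged. It has $512/(49\kappa)$ in place of $512/(147\kappa)$, sixteen times the last term, and further nonnegative terms. Theorem A.3 therefore implies it for every admissible choice of parameters.
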